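# Efficient Distributed Random Walks on Directed and Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a network with limited bandwidth needs to sample the endpoint of a random walk. Das Sarma, Nanongkai, Pandurangan and Tetali (PODC 2010) showed that $\tilde O(\sqrt{\ell D})$ rounds suffice for $\ell$ steps of the simple random walk on an undirected, unweighted network of diameter $D$. They asked whether directed graphs also admit an efficient algorithm.

We prove the same bound for **every Markov chain** whose transitions follow the links of the network. As usual, links carry messages in both directions, and $D$ is the diameter of the undirected communication network. The chain need not be reversible or irreducible, and its transition probabilities are arbitrary. The sample is exact, and the round bound holds with high probability. It matches the known $\Omega(\sqrt{\ell D})$ lower bound up to polylogarithmic factors, in the parameter range of that lower bound. We give applications to personalized PageRank on directed graphs and to Metropolis–Hastings sampling.

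## 1 Introduction

Random walks are a basic tool for sampling the nodes of a network. Many of the walks used for this purpose do not pick a neighbor uniformly. PageRank follows directed links, a walk on a weighted graph prefers heavy edges, and the Metropolis–Hastings rule steers toward a prescribed distribution. Passing a token performs $\ell$ steps of any such walk in $\ell$ rounds.

For the simple random walk on an undirected, unweighted graph, the main theorem of Das Sarma, Nanongkai, Pandurangan and Tetali [5] reduces this to $\tilde O(\sqrt{\ell D})$ rounds. In this paper we extend that theorem to all Markov chains on the network, with the same round bound up to polylogarithmic factors. This answers the question about directed graphs raised at the end of [5], for networks whose links allow two-way communication.

### 1.1 Distributed Computing Model

We work in the CONGEST model [13]. The network is a connected undirected graph $G=(V,E)$ with $n$ nodes, diameter $D$ and distinct $O(\log n)$-bit identifiers. In each synchronous round, a node may send $O(\log n)$ bits to each neighbor. Randomness is private. Local computation is free, including sampling from a locally known distribution.

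The notation $\tilde O$ hides factors polylogarithmic in $n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

### 1.2 Problem Statement, Motivation, and Related Work

A *Markov chain on $G$* is a fixed stochastic matrix $P$ such that $P(u,v)>0$ only if $u=v$ or $uv\in E$. Node $u$ knows only its own row. Given a source $v_0$ and a length $\ell$, the task is to output a node distributed exactly as $P^\ell(v_0,\cdot)$. The problem of [5] is the case $P(u,v)=1/\deg(u)$. For a walk on a directed graph, $G$ is the underlying undirected graph.

Das Sarma, Nanongkai and Pandurangan [4] gave the first sublinear algorithm for undirected graphs, with $\tilde O(\ell^{2/3}D^{1/3})$ rounds. It also handles Metropolis–Hastings walks. The journal version [6] of [5] extends the faster algorithm to these walks, with a bound that depends on the target distribution. Nanongkai, Das Sarma and Pandurangan [12] proved an $\Omega(\sqrt{\ell D})$ lower bound using multigraphs.

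On directed graphs, PageRank with reset probability $\alpha$ can be approximated in $O(\log n/\alpha)$ rounds [3], which is linear in the length of the walks. For general chains we know of no earlier CONGEST bound sublinear in $\ell$, other than by collecting the whole chain at one node.

Directed walks have been studied in the massively parallel model [10] and in data streams [1, 2, 9]. With one pass over a stream they are provably harder than undirected walks [9].

Several of our ingredients come from earlier work:

- Stitching precomputed short walks is from [2, 4].
- Forwarding counts in place of tokens is from [4], and tracing walks backward to count visits appears in [3].
- Stopping walks at terminals chosen to reduce congestion is used for undirected graphs in [7, 8].
- Random delays go back to [11], and our lists of unused samples resemble the stacks of [14].

### 1.3 Our Results

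- **An algorithm for every Markov chain.** We sample the endpoint of an $\ell$-step walk exactly, in $\tilde O(\sqrt{\ell D})$ rounds w.h.p. (Theorem 2.4). Every node also learns how often the walk visited it. The hidden factors do not depend on $P$. The improvement over [5] is in the class of walks; for the simple random walk we recover their bound up to polylogarithmic factors.

- **Optimality.** The lower bound of [12], valid for $D\le\ell\le(n/(D^3\log n))^{1/4}$, applies to our problem. We also show that for general chains, visit counts cannot be strengthened to visit *times* in $o(\ell/\log n)$ rounds (Section 3).

- **Applications.** If $D+k\le1/\alpha\le n^6$, we draw $k$ independent exact personalized PageRank samples on any directed graph in $\tilde O(\sqrt{(D+k)/\alpha})$ rounds w.h.p. We also obtain a bound for Metropolis–Hastings walks that does not depend on the ratios of the target weights (Sections 2.3 and 4).

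## 2 A Sublinear Time Algorithm for Arbitrary Markov Chains

### 2.1 Description of the Algorithm

The algorithm of [5] prepares short walks from all nodes and then stitches some of them together. Its analysis uses two facts. Walks started in proportion to degree load all edges equally, and an $\ell$-step walk visits a node $v$ only $\tilde O(\deg(v)\sqrt\ell)$ times. Both fail for general chains. Walks from all nodes may be funneled into one edge, and a single walk may cross that edge $\Omega(\ell)$ times.

We replace these facts with three ideas.

1. Nodes receive *levels*, and a short walk stops when it reaches a level above that of its start. Suitable levels ensure that few short walks meet any node.
2. A short walk may still return to a node very often. At nodes it is likely to visit, it moves as part of a count, together with other walks from the same start. At nodes it is unlikely to visit, it jumps ahead using a shorter walk prepared earlier, and it travels along a *route* that skips that walk's loops.
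3. Counts erase the lengths of individual walks. We recover the length of the stitched walk by replaying the computation backward.

**Conventions.** Appendix A.1 disposes of very short and very long walks, so we assume that $D/2\le\ell\le n^6$ and that a BFS tree is available. Let $\lambda=2^d\le n^6$ be a parameter. For a single walk we take $\sqrt{\ell D}\le\lambda\le4\sqrt{\ell D}$. Put
$$L=\lceil C\log_2 n\rceil,\qquad \theta_s=2^s/\lambda\quad(0\le s\le d),$$
where $C$ is a large constant. In particular, $d<L$. Each node $v$ has a level $\operatorname{lev}(v)\in\{0,\dots,L-1\}$.

A *marked walk* is a trajectory $X_0,X_1,\dots$ of $P$ in which step $t\ge1$ carries a mark $m_t\in\{0,\dots,d\}$. The marks are independent of each other and of the trajectory, and $\Pr[m_t\ge j]=2^{-j}$ for $0\le j\le d$.

**Definition 2.1 (Piece).** A *piece of type $(x,s)$* is a marked walk from $x$, stopped at the first $t\ge1$ with $m_t\ge s$ or $\operatorname{lev}(X_t)>\operatorname{lev}(x)$. Its *scale* is $s$. It *visits* $X_0,\dots,X_{t-1}$ and *ends* at $X_t$. Let $p_s(x,v)$ be the probability that it visits $v$.

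Node $v$ will hold an estimate $\hat p_s(x,v)$ of this probability. For $0\le j<d$ define
$$\operatorname{rank}(v,j)=1+jL+\operatorname{lev}(v)\in\{1,\dots,L^2\}.$$

**Definition 2.2 (Parsing).** A piece of type $(x,s)$ is divided into *own steps* and *calls*. Its first step is an own step. Suppose that after some moves it is at $v$ and has not ended. Let $j$ be the largest mark since its latest own step, that step included.

- If $\hat p_s(x,v)\ge\operatorname{rank}(v,j)\,\theta_s$, the next step is an own step.
- Otherwise the next move is a call. It consists of the piece of type $(v,j)$ that begins at this point of the walk.

Here $j<s$ and $\operatorname{lev}(v)\le\operatorname{lev}(x)$, so a call never outlasts its parent. Calls are parsed recursively. The calls made by a piece itself are its *direct* calls, and its *nested* calls are those at all depths, including the direct ones.

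For each type, the network will also store some independently sampled pieces, called *guides*.

**Definition 2.3 (Stem and route).** Suppose a piece of type $(x,s)$ takes its last own step from $w$. Choose uniformly a guide of the same type that visits $w$. The edges by which this guide first reaches each node form a tree rooted at $x$. The *stem* of the piece is the tree path from $x$ to $w$, followed by the last own step. Its *route* is its stem, followed by the routes of the direct calls made after that step.

Thus a route leads from the start of a piece to its end. A *sample* is a piece together with independently chosen stems for itself and its nested calls.

The algorithm **Markov-Walk** has four phases. Below, $M$ and $\kappa/\lambda$ are sufficiently large fixed powers of $L$.

**Phase 1 (Preparation).** All pieces in this phase are generated by ordinary token passing.

- (a) Compute the levels (Lemma 2.5).
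- (b) Run $B_s=L^3/\theta_s$ pieces of each type $(x,s)$. Node $v$ stores the fraction $\hat p_s(x,v)$ of them that visit it.
- (c) Run $B_s$ further pieces of each type. These are the guides. Nodes record their edges of first arrival.
- (d) Run and parse $M$ further pieces of each type. If they contain $Y$ nested calls of type $(y,j)$ in total, node $y$ sets $\hat N(y,j)=1+Y/M$ and $K(y,j)=\lceil\kappa\hat N(y,j)\rceil$.

**Phase 2 (Making samples).** For $s=0,1,\dots,d$ in turn, *run $s$* gives every node $x$ a list of $K(x,s)$ samples of type $(x,s)$. Time is divided into *ticks*.

1. Node $x$ draws an offset $\delta_x$ uniformly from $\{0,\dots,\lambda-1\}$. It launches $K(x,s)$ tokens labeled with $x$ and its level. Each starts at tick $\delta_x$ plus an independent uniform element of $\{0,\dots,2^s-1\}$, and moves according to Definitions 2.1 and 2.2.
2. An own step takes one tick. Tokens with the same label that take an own step from the same node in the same tick form a *bundle*. The node draws an independent destination for each. It sends each destination only the label and a count. The receiver creates that many tokens and draws a mark for each.
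3. For a call of type $(v,j)$, a token takes the next unused entry of list $(v,j)$, with ties broken at random. It follows that entry's route, one edge per tick. At the far end it learns the entry's final mark, which is all it needs to continue.
4. After all tokens have finished, each waits for an independent uniform time in $\{0,\dots,\lambda-1\}$. It then travels back to its last bundle, chooses a guide there, and follows first-arrival edges back to $x$. On the way it leaves pointers that record its route. Node $x$ puts the returned samples in uniformly random order to form list $(x,s)$.

**Phase 3 (Stitching).** Given an integer $g$, start at the current position of the walk. At node $v$, take the next entry of list $(v,d)$ and move to its end by announcing the entry over the BFS tree. Stop when $g$ of the entries taken have had final mark $d$.

**Phase 4 (Counting).** Color the entries taken in Phase 3 red. For $s=d,\dots,0$, replay steps 1–3 of run $s$ backward, starting with the tokens of red entries colored red.

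- A red token that passes backward over a call colors that call's entry red.
- If $b$ of the tokens created from a bundle are red, the bundle's node learns $b$ from counts sent back by the receivers. It adds $b$ to its visit counter. It then colors red a uniformly random $b$-subset of the tokens that entered the bundle.

The sum $\sigma$ of all counters is computed over the BFS tree.

**Main loop.** Run Phase 1 once and set $r=\ell$. While $r\ge4L\lambda$, run Phases 2–4 afresh with $g=\lfloor r/(2\lambda)\rfloor$. If $\sigma\le r$, keep the new position and the counts, and subtract $\sigma$ from $r$. Otherwise discard the iteration. Perform the last $r$ steps by token passing.

**Overflows.** Phase 1 has a fixed budget of $\tilde O(\lambda)$ rounds. The nodes then check over the BFS tree that it finished, and that every $v$ with $\hat p_s(x,v)\ge\theta_s$ lies on a guide of type $(x,s)$. If the check fails, the whole walk is done by token passing.

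Phases 2–4 define an *ideal process* in which bandwidth is unlimited and lists are infinite. Entries beyond the first $K(x,s)$ are independent samples, generated on request by token passing and recorded in full.

The network simulates this process with a budget of $\tilde O(\lambda)$ ticks per run and $\tilde O(1)$ rounds per tick. If a budget is exceeded or an extra entry is requested, this is reported over the BFS tree. The iteration is then repeated *with the same random choices*, synchronizing globally after every tick and taking as long as necessary. The outcome is therefore always that of the ideal process.

### 2.2 Analysis

**Theorem 2.4.** *Let $P$ be any Markov chain on $G$, let $v_0\in V$, and let $\ell\ge1$. Markov-Walk outputs the endpoint $X_\ell$ of a walk from $v_0$, and every node $v$ learns $|\{t<\ell:X_t=v\}|$. These outputs have exactly the correct joint distribution. With high probability the algorithm takes $\tilde O(\sqrt{\ell D})$ rounds.*

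The proof uses five lemmas, which are proved in the Appendix. The first takes the place of the stationarity argument in [5].

**Lemma 2.5.** *W.h.p., $\tilde O(\lambda)$ rounds suffice to compute levels such that, for some $\Gamma=O(L^2)$,*
$$\sum_x p_s(x,v)\le\Gamma\qquad\text{for all }v,s.\tag{1}$$

We require the estimates to satisfy the following, for all $x,s,v$ and all integers $1\le\rho\le L^2$:
$$\begin{aligned}\hat p_s(x,v)\ge\rho\theta_s&\ \Longrightarrow\ p_s(x,v)\ge(\rho-\tfrac13)\theta_s,\\ \hat p_s(x,v)<\rho\theta_s&\ \Longrightarrow\ p_s(x,v)\le(\rho+\tfrac13)\theta_s.\end{aligned}\tag{2}$$

Let $c_s(x;y,j)$ be the expected number of nested calls of type $(y,j)$ in a piece of type $(x,s)$. The next lemma is the key step, and takes the place of the bound on visits in [5]. However often a piece visits a node, it makes few calls there.

**Lemma 2.6.** *If (2) holds, then*
$$c_s(x;y,j)\le50L^6\min\{\theta_s,\ p_s(x,y)\}.$$
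*Moreover, given any initial part of the piece, the expected number of nested calls of type $(y,j)$ that begin from then on is at most $50L^6$.*

Define the *demand* $N(y,j)=1+\sum_{x,s}c_s(x;y,j)$. By (1) and Lemma 2.6,
$$N(y,j)\le Q:=1+50L^7\Gamma.$$
Given the outcome of Phase 1, let $\phi_s(x,v)$ be the probability that the stem of a sample of type $(x,s)$ departs from $v$.

**Lemma 2.7.** *W.h.p., Phase 1 finishes in $\tilde O(\lambda)$ rounds, passes its check, and is good in the following sense:*

- *(1) and (2) hold;*
- *every stem of scale $s$ has length at most $L2^s$;*
- *$\sum_x\phi_s(x,v)\le12L^2\Gamma$ for all $v,s$;*
- *$|\hat N(y,j)-N(y,j)|\le1/(8Q)$ for all $y,j$.*

**Lemma 2.8.** *Fix any outcome of Phase 1 that passes the check. In the ideal process, the following hold.*

1. *Within each run, the launched tokens generate independent samples of their types, independently of their launch ticks.*
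2. *The entries of the lists of scale $d$ are mutually independent samples.*
3. *The position and counters returned by Phases 3 and 4 are distributed as the endpoint and visit counts of a marked walk stopped at its $g$-th mark $d$.*

**Lemma 2.9.** *If Phase 1 is good, then w.h.p. Phase 2 requests no extra entries, and Phases 2 and 4 take $\tilde O(\lambda)$ rounds, apart from $O(D)$ rounds on the BFS tree.*

**Proof of Theorem 2.4.** By Lemma 2.8, each iteration produces a marked walk of length $\sigma$, where $\sigma$ is the time of the $g$-th mark $d$. This time depends only on the marks, and $g$ depends only on earlier values of $\sigma$. Condition on all the values of $\sigma$. The accepted iterations and the final token passing are then consecutive stretches of the chain, with fixed lengths summing to $\ell$. This proves exactness.

In every iteration $g\ge2L$. The expected number of marks equal to $d$ is at least $2g$ in $r$ steps, and at most $2g/3$ in $r/4$ steps. Chernoff bounds give $r/4\le\sigma\le r$ w.h.p. Hence there are $O(\log\ell)$ iterations.

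In Phase 3, an entry whose final mark is not $d$ ends at a strictly higher level. So between consecutive marks $d$ we take at most $L$ entries, all from different lists. Phase 3 therefore takes $O(gLD)$ rounds. It uses at most $g\le\ell/\lambda\le\lambda\le K(v,d)$ entries of any list.

By Lemmas 2.7 and 2.9, the total number of rounds is w.h.p.
$$\tilde O(\lambda+D+\ell D/\lambda)=\tilde O(\sqrt{\ell D}).\qquad\blacksquare$$

### 2.3 Extension to $k$ Walks of Geometric Length

For $0<\alpha<1$, let $\operatorname{pr}_\alpha(x,\cdot)=\sum_{t\ge0}\alpha(1-\alpha)^tP^t(x,\cdot)$.

**Theorem 2.10.** *Let $P$ be any Markov chain on $G$, and let $x_1,\dots,x_k$ be sources, with repetitions allowed. If $D+k\le1/\alpha\le n^6$, then independent exact samples from the distributions $\operatorname{pr}_\alpha(x_i,\cdot)$ can be drawn in $\tilde O(\sqrt{(D+k)/\alpha})$ rounds w.h.p.*

**Proof.** Choose a power of two $\lambda\le\sqrt{(D+k)/\alpha}$ within a constant factor of this bound. Then $\alpha\lambda\le1$. Run Phases 1 and 2, handling overflows as before.

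With probability $\alpha$, walk $i$ stays at $x_i$. Otherwise it draws a geometric variable $g_i\ge1$ with parameter $\alpha\lambda$, and runs Phase 3 with $g=g_i$. Each step is then the last with probability $\lambda^{-1}\cdot\alpha\lambda=\alpha$, independently of the past. No entry is used twice, so Lemma 2.8 gives exactness and independence.

W.h.p. all $g_i$ are $O(L/(\alpha\lambda))$. Each list then supplies $O(kL/(\alpha\lambda))=O(L\lambda)\le\kappa$ entries. Pipelining on the BFS tree advances all walks by one entry in $O(D+k)$ rounds, and $O(L^2/(\alpha\lambda))$ such stages suffice. The total is $\tilde O(\lambda+(D+k)/(\alpha\lambda))$, as claimed. $\blacksquare$

## 3 Lower Bound

Theorem 1.1 of [12] states the following. Whenever $D\le\ell\le(n/(D^3\log n))^{1/4}$, there are $n$-node networks of diameter $D$ on which a random walk of length $\Theta(\ell)$ requires $\Omega(\sqrt{\ell D}+D)$ rounds.

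These networks are multigraphs. Replace each set of parallel edges by one link, and let $P(u,v)$ be proportional to the multiplicity. This preserves the walk and the diameter, and it can only reduce the bandwidth. Theorem 2.4 is therefore optimal in that range, up to polylogarithmic factors.

For the simple random walk, the algorithm of [5] can also tell every node the times at which it was visited. No comparable extension exists for general chains.

**Proposition 3.1.** *There is a Markov chain on the $n$-node star with the following property. If an algorithm samples an $\ell$-step walk exactly, has every node output its visit times, and finishes within $T$ rounds with probability at least $1/2$, then $T=\Omega(\ell/\log n)$.*

**Proof.** Let $a$ be the center and $b$ a leaf. Start at $a$, and let each step go to a uniformly random element of $\{a,b\}$. Condition on the messages crossing $ab$ in the first $T$ rounds, and on both $a$ and $b$ having finished. Since randomness is private, their outputs are conditionally independent. Each output determines the other, so both are constant. Hence runs that finish in $T$ rounds produce at most $2^{O(T\log n)}$ different walks. Each walk has probability $2^{-\ell}$, and the claim follows. $\blacksquare$

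## 4 Applications

### 4.1 Personalized PageRank on Directed Graphs

Let $P$ be the walk on a directed graph, possibly weighted, with a self-loop at each sink. Then $\operatorname{pr}_\alpha(x,\cdot)$ is the personalized PageRank vector of $x$.

Apply Theorem 2.10 with $k=\Theta(\varepsilon^{-2}\log n)$ copies of $x$. By Hoeffding's inequality, the empirical distribution gives $x$ every coordinate of its vector within additive error $\varepsilon$, w.h.p. Provided $D+k\le1/\alpha\le n^6$, this takes $\tilde O(\sqrt{(D+\varepsilon^{-2})/\alpha})$ rounds. Step-by-step simulation takes $\tilde\Theta(1/\alpha)$ rounds.

### 4.2 Metropolis–Hastings Sampling

Given positive node weights $w$, the Metropolis–Hastings chain moves from $u$ to a neighbor $v$ with probability
$$\min\Bigl\{\frac1{\deg(u)},\ \frac{w(v)}{w(u)\deg(v)}\Bigr\},$$
and otherwise stays at $u$. Its stationary distribution is proportional to $w$.

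Once nodes know their neighbors' weights and degrees, Theorem 2.4 performs $\ell$ steps in $\tilde O(\sqrt{\ell D})$ rounds w.h.p. For example, this covers Gibbs weights $w(v)=e^{-H(v)}$ with $O(\log n)$-bit energies $H(v)$, although their ratios can be exponentially large.

## 5 Concluding Remarks

The $\tilde O(\sqrt{\ell D})$ bound for a single walk holds for all Markov chains on the network. We have not optimized the power of $\log n$, which is large, or the number of messages.

Theorem 2.10 concerns geometric lengths only, because Phase 4 measures one walk at a time. Can $k$ walks of a prescribed length $\ell$ be sampled in $\tilde O(\sqrt{\ell(D+k)}+k)$ rounds?

## Appendix A: Omitted Proofs of Section 2

Each failure event below has probability $2^{-\Omega(L)}$, and there are polynomially many of them. A union bound therefore applies once $C$ is large.

### A.1 Extreme Lengths and a Tail Bound

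**Short walks.** The source first grows a BFS tree to depth $\ell$, which takes $O(\ell)$ rounds, or $O(D)$ if it finishes earlier. If the tree does not span $G$, then $\ell<D$, and token passing takes $O(\ell)=O(\sqrt{\ell D})$ rounds. Otherwise $D\le2\ell$, and the nodes can learn $n$ and a 2-approximation of $D$.

**Long walks.** If $\ell>n^6$, the source collects the cumulative sums of every row of $P$ to $b=O(\log\ell)$ bits. This takes $O(n^2\log\ell)=O(\sqrt\ell)$ rounds. It then simulates each step by comparing a uniform real with these sums. Some comparison is undecided with probability $O(n\ell2^{-b})$, and in that case it requests more bits. Finally it distributes the outputs.

We will use the following standard fact, a discrete form of Khasminskii's lemma.

**Fact A.1.** *Let $z_0,z_1,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[\sum_{t'\ge t}z_{t'}\mid\mathcal F_t]\le\beta$ for all $t$, where $\beta\ge1$. Then $Z=\sum_tz_t$ satisfies $\Pr[Z>3\beta i]\le2^{-i}$ for all integers $i\ge0$.*

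*If $\beta=\tilde O(1)$ and $Y$ is a sum of polynomially many independent variables of this kind, then w.h.p. $|Y-\mathbb EY|=\tilde O(\sqrt{\mathbb EY}+1)$.*

**Proof.** Cut the sequence into blocks, closing a block as soon as its sum reaches $2\beta$. Each block has sum at most $3\beta$. By Markov's inequality, it closes with probability at most $1/2$ given the earlier blocks. This proves the first claim.

For the second, truncate each variable at $3\beta L$. W.h.p. this changes no value, and it changes $\mathbb EY$ by at most 1. Now apply Bernstein's inequality. $\blacksquare$

### A.2 Proof of Lemma 2.5

Let $\Lambda=\lambda L$. For sets $H,S\subseteq V$, a *stopped walk* is a trajectory $X_0,\dots,X_\Lambda$ cut just before its first node in $S$. Define
$$\operatorname{load}(v)=\sum_{x\in H}\Pr[\text{the stopped walk from }x\text{ contains }v].$$
Loads can only decrease as $S$ grows, and nodes of $S$ have load zero.

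Put $a=\lceil\log_2(\Lambda+1)\rceil$ and $A=4(a+1)=O(L)$. Given $H$, we construct $S$ so that $\mathbb E|S|\le|H|/2$ and, w.h.p., all loads are at most $4A$. Start with $S=\emptyset$. If $H$ is empty there is nothing to do.

**Step 1: limiting simultaneous arrivals.** Let $\mu_0$ be the indicator vector of $H$. At each time $t=0,\dots,\Lambda$, a node with $\mu_t(v)\ge8$ joins $S$ and discards its mass. Every other node sends $\mu_t(v)P(v,u)$ to $u$, rounded up to a multiple of $1/(n^2(\Lambda+1))$. The amounts received form $\mu_{t+1}$.

Rounding creates at most one unit of mass in total, so $|S|\le(|H|+1)/8\le|H|/4$. Nodes outside $S$ never discard mass. By induction on $t$, for every $v\notin S$,
$$\sum_{x\in H}\Pr[\text{the stopped walk from }x\text{ is at }v\text{ at time }t]\le\mu_t(v)<8.$$
This remains true as $S$ grows. If we run $L$ stopped walks from every node of $H$, then w.h.p. only $O(L)$ of them leave any node at any step. They can therefore be run in $\tilde O(\lambda)$ rounds.

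**Step 2: limiting total load.** Set $O_{-1}=V$. For $i=0,\dots,a$, run $L$ fresh stopped walks from every node of $H$. Let $O_i$ consist of the nodes of $O_{i-1}$ that lie on at least $2AL$ of these walks. Each node of $O_i$ then joins $S$ independently with probability $q_i=2^{i-a}$.

A walk of iteration $i$ contains at most $2/q_i$ distinct nodes of $O_{i-1}$ in expectation. For $i=0$ this follows from its length. For $i>0$ it holds because each node of $O_{i-1}$ was put into $S$ with probability $q_i/2$, independently of the other nodes and of the uncut trajectory. Hence
$$\mathbb E|O_i|\le\frac{L|H|\cdot2/q_i}{2AL}=\frac{|H|}{Aq_i}.$$
Step 2 thus adds at most $(a+1)|H|/A=|H|/4$ nodes in expectation.

By a Chernoff bound, w.h.p. in every iteration each node of load above $4A$ lies on at least $2AL$ walks. A node whose final load exceeded $4A$ would then belong to $O_a$. Since $q_a=1$, it would have joined $S$, a contradiction.

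**The levels.** Let $H_0=V$, and for $i<L$ let $H_{i+1}$ be the set $S$ constructed from $H_i$. Then $\mathbb E|H_L|\le n2^{-L}$, so $H_L=\emptyset$ w.h.p. Let $\operatorname{lev}(v)$ be the largest $i<L$ with $v\in H_i$.

A piece started at level $i$ starts in $H_i$ and visits no node of $H_{i+1}$. It has more than $\Lambda$ steps with probability at most $e^{-L}$. Summing over levels gives
$$\sum_xp_s(x,v)\le4AL+ne^{-L}\le4AL+1=:\Gamma.\qquad\blacksquare$$

### A.3 Proof of Lemma 2.6

For a fixed type $(x,s)$, the visited nodes form a Markov chain with killing. Its kernel is
$$(1-2^{-s})\,P(u,v)\,\mathbf 1[\operatorname{lev}(v)\le\operatorname{lev}(x)].$$
Let $h(z,w)$ be the probability that this chain, started at $z$, visits $w$. Write $p(w)=h(x,w)=p_s(x,w)$. The strong Markov property gives
$$p(y)\ge p(w)\,h(w,y).\tag{3}$$

**Claim A.2.** *Given any initial part of a piece of type $(x,s)$, its expected number of further direct calls of type $(y,j)$ is at most $10L^2$. For a whole piece, the expectation is at most $20L^4\theta_s$.*

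**Proof.** Let $\rho=\operatorname{rank}(y,j)$, and suppose that such a call begins. By (2), $p(y)\le(\rho+\frac13)\theta_s$. We show that, whatever the past, this is the last such call with probability at least $1/(10L^2)$.

Consider the first later mark that is at least $j$. Since $j<d$, it exceeds $j$ with probability $1/2$. Suppose that it does, and follow the piece until it ends or decides on an own step. Before that mark occurs, each direct call has scale $j$ and ends at a higher level, so the rank increases. After that mark, the rank is at least $1+(j+1)L>\rho$. Hence all these decisions have rank above $\rho$.

Now stop when the piece first ends, decides on an own step, or decides on another call of type $(y,j)$. By the previous paragraph, with probability at least $1/2$ it has either ended or chosen an own step at rank at least $\rho+1$.

In the latter case, (2) shows that its position $w$ satisfies $p(w)\ge(\rho+\frac23)\theta_s$. By (3), it then visits $y$ again with probability at most
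$$\frac{p(y)}{p(w)}\le1-\frac1{3\rho+2}.$$
So the call is the last of its type with probability at least $1/(6\rho+4)\ge1/(10L^2)$. This proves the first bound.

A direct call of type $(y,j)$ requires a visit to $y$, and it is possible only if $p(y)\le2L^2\theta_s$. The second bound follows. $\blacksquare$

**Claim A.3.** *The nested calls of scale $i$ in a piece can be grouped into series that are disjoint in time. Each series consists of at most $L$ consecutive calls and begins immediately after a step with mark $i$.*

**Proof.** Suppose a call of scale $i$ does not immediately follow a mark $i$. By Definition 2.2, it immediately follows another call of scale $i$ whose final mark was below $i$. That call ended by reaching a higher level. There are only $L$ levels, which bounds the length of a series. Calls of equal scale are never nested in one another, so the series are disjoint. $\blacksquare$

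Condition on the piece up to a stopping time $\tau$, and let $i<s$. At most one series of scale $i$ covers step $\tau+1$. The piece has at most $2^s$ further steps in expectation. By Wald's identity, at most $2^{s-i}$ of them have mark $i$ in expectation. Hence the expected number of calls of scale $i$ that begin at or after $\tau$ is at most $L(1+2^{s-i})\le2L2^{s-i}$.

Each of these calls is a fresh piece when it begins. By Claim A.2, the expected number of direct calls of type $(y,j)$ made by all of them, over all scales, is at most
$$\sum_{i<s}2L2^{s-i}\cdot20L^4\theta_i\le40L^6\theta_s.\tag{4}$$
Here we used $2^{s-i}\theta_i=\theta_s$. This identity is what prevents losses from multiplying across scales.

Every other call from time $\tau$ on is made directly by the outer piece or by a call already in progress. These pieces have distinct scales, so there are at most $L$ of them. They contribute at most $10L^3$. Together with (4), this gives the conditional bound $50L^6$.

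Applying that bound at the first visit to $y$ yields $c_s(x;y,j)\le50L^6p_s(x,y)$. Taking $\tau=0$ instead, and using the second part of Claim A.2 for the outer piece, yields
$$c_s(x;y,j)\le(20L^4+40L^6)\theta_s\le50L^6\theta_s.\qquad\blacksquare$$

### A.4 Proof of Lemma 2.7

By Lemma 2.5 we may assume (1).

**Rounds.** W.h.p. every piece of scale $s$ in Phase 1 has at most $L2^s$ steps. By (1) and a Chernoff bound, in each of (b) and (c) at most $2B_s\Gamma$ pieces of scale $s$ visit any node. Advancing them together therefore takes $O(B_s\Gamma\cdot L2^s)=\tilde O(\lambda)$ rounds per scale.

In (d), only $\tilde O(1)$ pieces visit any node. Each token carries its stack of unfinished calls, which has $\tilde O(1)$ bits. So (d) also takes $\tilde O(\lambda)$ rounds.

**Estimates.** A violation of (2) requires a binomial variable to cross the value $\rho L^3$ while its mean is at least $L^3/3$ away on the other side. This has probability $\exp(-\Omega(L^3/\rho))=2^{-\Omega(L)}$.

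**Stems.** Fix estimates satisfying (2) and a type $(x,s)$, and use $p$ and $h$ as in A.3. Let $\nu(w)$ be the probability that a piece takes its last own step from $w$. This distribution does not depend on the guides. If $\nu(w)>0$, then $w=x$ or $\hat p_s(x,w)\ge\theta_s$. In both cases $p(w)\ge2\theta_s/3$.

W.h.p. each $w$ with $p(w)\ge2\theta_s/3$ lies on at least $B_sp(w)/2$ guides. In particular, Phase 1 passes its check. A given guide $\omega$ is then chosen for the stem with probability at most $2Z(\omega)/B_s$, where
$$Z(\omega)=\sum_{w\text{ visited by }\omega}\frac{\nu(w)}{p(w)}.$$
The sum is over distinct nodes, and each term is at most 1. We claim that, for every state $z$ of the killed chain,
$$\sum_wh(z,w)\frac{\nu(w)}{p(w)}\le L.\tag{5}$$

For $\gamma>0$ put $S_\gamma=\{w:\nu(w)>0,\ h(z,w)\ge\gamma p(w)\}$. Let $\mathcal G(z,w)$ be the expected number of visits to $w$ from $z$, so that $\mathcal G(z,w)=h(z,w)\mathcal G(w,w)$. Let $e(w)$ be the probability that the killed chain, started at $w$, makes no later visit to $S_\gamma$. Decomposing according to the last visit to $S_\gamma$ gives
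$$\nu(S_\gamma)\le\Pr_x[\text{visit }S_\gamma]=\sum_{w\in S_\gamma}\mathcal G(x,w)e(w)\le\frac1\gamma\sum_{w\in S_\gamma}\mathcal G(z,w)e(w)\le\frac1\gamma.$$
Also $\nu(S_\gamma)\le1$, and $S_\gamma$ is empty for $\gamma>3\lambda/2$. The left side of (5) therefore equals
$$\int_0^\infty\nu(S_\gamma)\,d\gamma\le1+\ln(3\lambda/2)\le L.$$

By (5) and Fact A.1, w.h.p. every guide has $Z(\omega)\le3L^2$. A stem departs only from nodes visited by its guide, and from each at most once. Its length is thus at most $L2^s$. Since at most $2B_s\Gamma$ guides of scale $s$ visit $v$,
$$\sum_x\phi_s(x,v)\le2B_s\Gamma\cdot\frac{6L^2}{B_s}=12L^2\Gamma.$$

**Demands.** The count $Y$ in (d) has mean $M(N(y,j)-1)\le MQ$. In one piece, at most one call of type $(y,j)$ begins at each time. By Lemma 2.6, Fact A.1 applies with $\beta=50L^6$. Hence w.h.p.
$$|\hat N(y,j)-N(y,j)|=\tilde O(\sqrt{Q/M})\le1/(8Q),$$
once $M$ is a large enough power of $L$. $\blacksquare$

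### A.5 Proof of Lemma 2.8

The algorithm never decides which token entering a bundle corresponds to which token created from it. For the analysis, give each bundle an independent, uniformly random bijection between these two sets, and call it the bundle's *matching*. The matchings join tokens into *threads*, one for each launched token.

Phases 2 and 3 never consult the matchings. In particular, a route is built only from a thread's last bundle and what follows it. Conditional on everything done in those phases, the matchings therefore remain independent and uniform.

**Parts 1 and 2.** We prove by induction that, between runs, the unused entries of all existing lists are mutually independent samples of their types.

Fix the launch ticks of run $s$, and reveal the run in order of time. Reveal a matching when its bundle forms. Reveal a list entry, including its underlying piece, when it is taken.

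At a bundle, the multinomial counts and the uniform matching give the entering threads independent steps of $P$, with fresh marks. At a call, the choice of list and of the thread to be served depends only on revealed information and independent tie-breaking. The entry taken is therefore a fresh sample.

Thus, given the past, each move of each thread has the law prescribed by Definition 2.2. Multiplying these conditional probabilities shows that the joint law of the threads is the product of the laws of their types. This holds for every choice of launch ticks. The guides for their own stems are chosen independently, which proves part 1.

The run reads only a prefix of each list, and each decision to read further depends only on what has already been revealed. So the unread entries remain independent samples, and they are independent of the threads. The final shuffle lists the threads of each node in uniformly random order. Extra entries are independent by construction. This completes the induction and proves part 2.

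**Part 3.** By part 2 and the strong Markov property, the pieces taken in Phase 3 concatenate to a marked walk. A piece of scale $d$ can have mark $d$ only on its last step, so this walk stops at its $g$-th mark $d$.

Call a thread *used* if its entry is taken in Phase 3 or by another used thread. Every step of the walk is an own step of exactly one used thread, or belongs to an extra entry. Steps of the second kind are on record and are counted directly.

Now condition on Phases 2 and 3, and process the bundles by decreasing scale and then by decreasing tick. Which tokens created from a bundle belong to used threads is determined by the matchings already processed. If there are $b$ such tokens, their preimage under this bundle's matching is a uniformly random $b$-subset of the entering tokens. This is exactly the choice made in Phase 4. The red tokens thus have the same conditional law as the tokens of used threads, which proves part 3. $\blacksquare$

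### A.6 Proof of Lemma 2.9

Since Phase 1 is good and $\kappa\ge8Q$,
$$|K(x,s)-\kappa N(x,s)|\le\kappa/(4Q).$$
In particular, $K(x,s)=\tilde O(\lambda)$. Throughout we use part 1 of Lemma 2.8.

**The lists suffice.** Let $c'_s(x;y,j)$ be the expected number of direct calls of type $(y,j)$ in a piece of type $(x,s)$. If we run one piece of every type, then $N(x,s)$ is the expected number of pieces of type $(x,s)$ that occur, including calls. Every call has exactly one parent, and every piece is fresh when it begins. Hence
$$\sum_{x,s}N(x,s)\,c'_s(x;y,j)=N(y,j)-1.$$
The expected number of entries that Phase 2 takes from list $(y,j)$ is therefore
$$\sum_{x,s}K(x,s)\,c'_s(x;y,j)\le\kappa\Bigl(1+\frac1{4Q}\Bigr)\bigl(N(y,j)-1\bigr)\le\kappa\Bigl(N(y,j)-\frac34\Bigr).$$
Apply Fact A.1 and Lemma 2.6 to each run separately. W.h.p. the total deviation is $\tilde O(\sqrt{\kappa Q})$, which is at most $\kappa/2$ when $\kappa/\lambda$ is a large enough power of $L$. Since $K(y,j)\ge\kappa(N(y,j)-\frac14)$, no extra entry is requested.

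**Number of ticks.** Fix a run $s$. W.h.p. every piece in it has at most $L2^s$ steps, of which at most $2L2^{s-j}$ have mark $j$, for each $j<s$. By Claim A.3, it then has at most $2L^22^{s-j}$ nested calls of scale $j$. Each has a stem of length at most $L2^j$.

The routes followed by a thread consist of stems of distinct nested calls. So a thread lasts at most
$$L2^s+\sum_{j<s}2L^22^{s-j}\cdot L2^j\le3L^42^s$$
ticks. Its return trip is longer by at most $L2^s$. Including the delays, the run takes $\tilde O(\lambda)$ ticks.

It remains to show that each tick needs $\tilde O(1)$ rounds. Fix a node $v$ and a tick $t$.

**Bundles.** A label $x$ can form a bundle at $v$ only if $p_s(x,v)\ge2\theta_s/3$. By (1), there are at most $3\Gamma/(2\theta_s)$ such labels.

By the bound above, w.h.p. label $x$ is active only during $[\delta_x,\delta_x+4L^42^s]$. These intervals are independent, and each contains $t$ with probability $O(L^4\theta_s)$. A Chernoff bound shows that $\tilde O(1)$ bundles leave $v$ at tick $t$. Each sends at most one count per edge.

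**Routes.** Let $F_x$ be the expected total number of departures from $v$ along routes by threads labeled $x$. Each nested call is a fresh sample when it begins, so
$$F_x\le K(x,s)\sum_{y,j}c_s(x;y,j)\,\phi_j(y,v).$$
By Lemma 2.7, $\sum_{y,j}\phi_j(y,v)=\tilde O(1)$. The two bounds of Lemma 2.6, the second combined with (1), give respectively
$$F_x=\tilde O(\lambda\theta_s)=\tilde O(2^s),\qquad\sum_xF_x=\tilde O(\lambda).$$

Let $f_x$ be the expected number of these departures at tick $t$, conditional on $\delta_x$. The individual launch delays give $f_x\le F_x/2^s=\tilde O(1)$. The offset gives $\mathbb Ef_x\le F_x/\lambda$. The variables $f_x$ are independent, so w.h.p. $\sum_xf_x=\tilde O(1)$.

Given the offsets, the threads are independent, and each departs from $v$ at most once at tick $t$. A second Chernoff bound shows that $\tilde O(1)$ of them do so.

**Return trips.** A returning token enters $v$ once for each time its route departs from $v$. The expected total number of such arrivals is at most
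$$\sum_xK(x,s)\phi_s(x,v)+\sum_xF_x=\tilde O(\lambda).$$
The waiting times are independent and uniform over $\lambda$ ticks. So w.h.p. $\tilde O(1)$ returning tokens enter $v$ in any tick.

All these messages have $\tilde O(1)$ bits, so the $d+1$ runs take $\tilde O(\lambda)$ rounds. Every message of the replay in Phase 4 reverses one message of Phase 2, so the same bound holds there. $\blacksquare$
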